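# Approximability of the Splittable Multiple Knapsack Problem: Order √m Is Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Splittable Multiple Knapsack Problem with Assignment Restrictions (S-MK-AR), an item may be divided among its admissible knapsacks, and it yields its profit only when it is packed completely. The reduction of Miyazaki, Morimoto and Okabe shows that the ratio $m^{1/2-\epsilon}$ is NP-hard to achieve, where $m$ is the number of knapsacks. We determine how far this bound can be raised. Assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm has ratio $o(\sqrt m)$, and we give one with ratio $O(\sqrt m)$. The lower bound also holds for unweighted Set Packing on $m$ elements. We further allow the algorithm to exceed each capacity by a factor $1+\delta$. If $\delta=\delta(m)$ is efficiently computable, $\delta\to0$ and $\delta\sqrt m\to\infty$, then the best polynomial-time ratio under Gap-ETH is $(1+o(1))\frac1{2\delta}$. For constant $0<\delta\le\frac12$, it lies between $\frac1{2\delta}$ and $\frac1{2\delta}+\frac32+\epsilon$ unless P=NP.

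**Keywords:** Multiple Knapsack Problem, Set Packing, Hardness of Approximation, Capacity Augmentation

## 1 Introduction

A device in a network of small power sources may need more power than any one source provides. It can draw from several sources, provided that their power is of a quality it accepts, and it is useless unless its whole demand is met. Miyazaki, Morimoto and Okabe [17] modeled the choice of devices as the *Splittable Multiple Knapsack Problem with Assignment Restrictions (S-MK-AR)*, in which the $n$ devices are items and the $m$ sources are knapsacks. They proved that $n^{1-\epsilon}$-approximation is NP-hard. Their instances have $m\le n^2$, so $m^{1/2-\epsilon}$-approximation is NP-hard as well.

The exponent of $n$ cannot be improved, since the best single item is an $n$-approximation. Two questions remain. The first is the true dependence on the number of sources, which can be far smaller than the number of devices. The second concerns the exactness of the capacities. In the instances of [17], a device fails if it loses a single unit of the power it can reach. We ask how much hardness survives when each source tolerates an overload by a fraction $\delta$.

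**Our Results.** Our main result is a lower bound that answers both questions under Gap-ETH (Theorem 3 and Corollary 1). We complement it with two algorithms (Theorems 1 and 2) and an NP-hardness result for constant $\delta$ (Theorem 4). The table gives the resulting polynomial-time ratios, measured against the optimum for the original capacities. In the second row, $\delta(m)$ must be computable in time polynomial in $m$.

| Overload | Achievable | Not achievable | Assumption for the lower bound |
|---|---|---|---|
| $\delta=O(1/\sqrt m)$, including $\delta=0$ | $O(\sqrt m)$ | $o(\sqrt m)$ | Gap-ETH |
| $\delta\sqrt m\to\infty$ and $\delta\to0$ | $\frac{1+o(1)}{2\delta}$ | $\frac{1-\epsilon}{2\delta}$ | Gap-ETH |
| constant $0<\delta\le\frac12$ | $\frac1{2\delta}+\frac32+\epsilon$ | $\frac1{2\delta}$ | P≠NP |

The reduction has $K$ groups of items, and each item is a partial assignment of a formula. Items of two groups must be compared on a number of bits that is of order $\log m$. Separate comparisons for all pairs of groups would use order $K^2\log m$ knapsacks, and the resulting bound would not be tight. We organize the groups along lines over a small field, so that many groups need to compare the *same* bits. One affine plane then performs all these comparisons together. When $K$ is polynomial in $m$, the cost is a constant number of knapsacks per pair.

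**Related Work.** If all capacities are 1 and each size equals the number of admissible knapsacks, the S-MK-AR is Set Packing on $m$ elements. That problem has $O(\sqrt m)$-approximation algorithms [8, 13]. The strongest earlier lower bounds in $m$ that we know of come from independent sets. They are $m^{1/2-\epsilon}$ unless P=NP [19], and $\sqrt m/2^{(\log m)^{3/4+\epsilon}}$ unless NP has randomized quasi-polynomial algorithms [10]. Under the stronger hypothesis Gap-ETH [4, 15], our bound removes the loss entirely.

Several ingredients of our reduction are known. Partial assignments on random parts of a formula were used by Chalermsook et al. [3], and were combined with agreement arguments by Dinur and Manurangsi [5] and by Manurangsi [14]. Comparing values by crossing partitions goes back to Feige [7] and Hazan et al. [9], and Lee et al. [12] use parallel classes of lines for this purpose. The new ingredient is the way in which the comparisons are shared. On the algorithmic side, our potential function is in the spirit of Berman's squared weights [2], and Theorem 2 uses rounding with alteration as in Bansal et al. [1].

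## 2 Approximation Algorithms for the S-MK-AR

### 2.1 Problem Formulation

An instance is a bipartite graph between a set $I$ of $n$ items and a set $J$ of $m$ knapsacks. Item $a$ has a positive size $\ell(a)$ and profit $p(a)$, and knapsack $b$ has a positive capacity $c(b)$. These functions extend to sets by summation, and $\Gamma(T)$ is the set of knapsacks adjacent to $T\subseteq I$.

A set $S\subseteq I$ is *$\delta$-feasible* if the size of each of its items can be divided among adjacent knapsacks so that every $b$ receives at most $(1+\delta)c(b)$. By the max-flow min-cut theorem, this is equivalent to
$$\ell(T)\le(1+\delta)\,c(\Gamma(T))\quad\text{for all }T\subseteq S.\tag{1}$$
Let $OPT$ be the largest profit of a $0$-feasible set. An *$(r,\delta)$-approximation algorithm* returns a $\delta$-feasible set of profit at least $OPT/r$.

Both algorithms start from the following relaxation, in which $y_{ab}=0$ for non-adjacent pairs.
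$$\begin{aligned}\max\ &\textstyle\sum_a p(a)x_a\\ \text{s.t. }&\textstyle\sum_b y_{ab}=\ell(a)x_a,\quad 0\le x_a\le1&&\forall a\in I,\\ &\textstyle\sum_a y_{ab}\le c(b)&&\forall b\in J,\\ &0\le y_{ab}\le c(b)x_a&&\forall a\in I,\ b\in J.\end{aligned}$$
Take an optimal solution, of value $LP\ge OPT$. Delete the items with $x_a=0$ and put $z_{ab}=y_{ab}/(c(b)x_a)$. Then
$$0\le z_{ab}\le1,\qquad\sum_b c(b)z_{ab}=\ell(a),\qquad\sum_a x_az_{ab}\le1.\tag{2}$$
In particular, every remaining item is $0$-feasible by itself, so $p(a)\le LP$.

### 2.2 Algorithm Insert-and-Evict

The *density* of $a$ is $\rho(a)=p(a)/\ell(a)$. The *overlap* of two items is $\langle a,a'\rangle=\sum_b c(b)z_{ab}z_{a'b}$. For the current set $S$, define
$$\mathrm{cost}(a)=\sum_{a'\in S\setminus\{a\}}\rho(a')\langle a,a'\rangle.$$
Given $\delta,\epsilon>0$, let $R=\lceil3/\epsilon\rceil+3$, $\lambda=\frac{2\delta}{1+\delta}$ and $\lambda'=(1-\frac1R)\lambda$.

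---

**Algorithm 1** Insert-and-Evict

**Step 1.** Solve the relaxation and discard the items with $p(a)<LP/(Rn)$.

**Step 2.** Give item $a$ the level $\lfloor\log_2\rho(a)\rfloor$. Discard the residue class of levels modulo $R$ that contributes least to $\sum_a p(a)x_a$. The items in a maximal run of undiscarded levels form a *class*.

**Step 3.** Start with $S=\emptyset$ and process the classes in decreasing order of density. As long as possible, apply one of the following moves to an item $a$ of the current class:

- insert $a\notin S$ if $\mathrm{cost}(a)\le\lambda'p(a)$;
- evict $a\in S$ if $\mathrm{cost}(a)>\lambda p(a)$.

**Step 4.** Output $S$.

---

### 2.3 Analysis of the Approximation Ratio of Insert-and-Evict

Densities in one class differ by a factor less than $2^R$. Densities in different classes differ by a factor greater than 2.

**Lemma 1.** *Each class takes at most $2^{R+1}R^2n^2$ moves.*

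*Proof.* Let
$$\Phi=\frac{\lambda+\lambda'}2\sum_{a\in S}\rho(a)p(a)-\sum_{\{a,a'\}\subseteq S}\rho(a)\rho(a')\langle a,a'\rangle,$$
where the second sum is over unordered pairs of distinct items. A move of $a$ increases $\Phi$ by at least $\lambda\rho(a)p(a)/(2R)$. While a class $Q$ is processed, $\Phi$ increases by at most $\lambda\sum_{a\in Q}\rho(a)p(a)$ in total. The values $\rho(a)p(a)$ in $Q$ differ by a factor of at most $2^RRn$, which gives the bound. $\square$

**Lemma 2.** *The output $S$ is $\delta$-feasible.*

*Proof.* For distinct $a,a'\in S$, put $\varphi(a,a')=\rho(a')/(2\rho(a))$ if $a'$ lies in the class of $a$ or in an earlier one, and $\varphi(a,a')=0$ otherwise. Then $\varphi(a,a')+\varphi(a',a)\ge1$. Within a class this is the AM-GM inequality, and across classes it follows from the density gap.

When the class of $a\in S$ was finished, $a$ could not be evicted. Hence $\sum_{a'\in S\setminus\{a\}}\varphi(a,a')\langle a,a'\rangle\le\lambda\ell(a)/2$. Summing over $a\in T$ for any $T\subseteq S$ gives
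$$\sum_{\{a,a'\}\subseteq T}\langle a,a'\rangle\le\frac\lambda2\ell(T).$$
By (2) and the Bonferroni inequality,
$$c(\Gamma(T))\ge\sum_b c(b)\Big(1-\prod_{a\in T}(1-z_{ab})\Big)\ge\ell(T)-\sum_{\{a,a'\}\subseteq T}\langle a,a'\rangle\ge\frac{\ell(T)}{1+\delta}.$$
Thus (1) holds. $\square$

**Theorem 1.** *For $\delta,\epsilon>0$, Insert-and-Evict is a $\big((1+\epsilon)(\frac1{2\delta}+\frac32),\delta\big)$-approximation algorithm. Its running time is polynomial in $2^{1/\epsilon}$ and in the length of the input, including $\delta$.*

*Proof.* The items surviving Steps 1 and 2 contribute at least $(1-\frac2R)LP$. Each surviving $a\notin S$ had $\mathrm{cost}(a)>\lambda'p(a)$ when its class was finished, and its final cost is no smaller. By (2), $\sum_a x_a\langle a,a'\rangle\le\ell(a')$. Therefore, summing over surviving items,
$$\lambda'\sum_{a\notin S}x_ap(a)\le\sum_{a'\in S}\rho(a')\sum_a x_a\langle a,a'\rangle\le p(S).$$
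It follows that $(1-\frac2R)LP\le(1+\frac1{\lambda'})p(S)$, and so $LP\le\frac R{R-3}(1+\frac1\lambda)p(S)$. Here $\frac R{R-3}\le1+\epsilon$ and $1+\frac1\lambda=\frac1{2\delta}+\frac32$. Lemmas 1 and 2 give the running time and feasibility. $\square$

### 2.4 An Algorithm without Overload

**Theorem 2.** *The S-MK-AR has a polynomial-time $(9\sqrt m+8,\,0)$-approximation algorithm.*

*Proof.* Call $a$ *wide* if $\sum_b z_{ab}>\sqrt m$, and *narrow* otherwise. By (2), the values $x_a$ of the wide items sum to at most $\sqrt m$. Their contribution to $LP$ is thus at most $\sqrt m$ times the profit of the best single item.

For each narrow $a$, write $(z_{ab})_b$ as a convex combination of at most $m+1$ vertices of the polytope
$$\Big\{v\in[0,1]^{\Gamma(\{a\})}:\sum_b c(b)v_b=\ell(a)\Big\}.$$
A vertex has at most one fractional coordinate. A vertex drawn from this combination therefore has expected support size at most $\sqrt m+1$.

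Let $\kappa=1/(4\sqrt m+4)$. Independently for each narrow $a$, choose $a$ with probability $\kappa x_a$ and draw a vertex $v^a$. Put $v^a=0$ for all items not chosen. Let $Y_{ab}=\sum_{a'\ne a}v^{a'}_b$, whose expectation is at most $\kappa$. Keep a chosen item $a$ if $Y_{ab}\le\frac12$ whenever $v^a_b>0$.

If two or more kept items use $b$, each of them uses at most half of it, and the others together also use at most half. Hence the kept items are $0$-feasible. Their profit is at least
$$F=\sum_{a\text{ chosen}}p(a)\Big(1-2\sum_{b:\,v^a_b>0}Y_{ab}\Big).$$
The expectation of $F$ is at least $\kappa/2$ times the contribution of the narrow items to $LP$. After expansion, each term of $F$ depends on at most two of the independent choices. The method of conditional expectations thus attains this value in polynomial time. We return the better of this solution and the best single item, for a ratio of at most $2/\kappa+\sqrt m$. $\square$

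## 3 Approximation Hardness of the S-MK-AR

### 3.1 Definitions

Call an instance *plain* if all profits and capacities are 1 and $\ell(a)=|\Gamma(\{a\})|$ for every item $a$. In a plain instance the $0$-feasible sets are exactly the packings of the sets $\Gamma(\{a\})$. By (1), every subset $U$ of a $\delta$-feasible set satisfies
$$\ell(U)-|\Gamma(U)|\le\delta\,\ell(U).\tag{3}$$
The left side is at least the number of knapsacks adjacent to two or more items of $U$.

We use Gap-ETH [4, 15] in the following form. The bound on occurrences is obtained by the usual linear-size reduction [18].

**Gap-ETH.** *There are constants $c_0,\epsilon_0>0$ and $B$ such that no randomized algorithm with running time $O(2^{c_0N})$ solves the following problem with success probability $\frac23$. The input is a 3-CNF formula with $N$ variables, each occurring in at most $B$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates more than $\epsilon_0N$ clauses.*

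We call formulas of the second kind *no-instances*.

### 3.2 Hardness for Small Overload

**Theorem 3.** *Assume Gap-ETH. For every $0<\epsilon<1$ and $d\ge1$ there are constants $C,\delta_0>0$ with the following property. Let $\delta(m)$ be rational and computable in time $O(m^d)$, with $C/\sqrt m\le\delta(m)\le\delta_0$ for all large $m$. Then no algorithm with running time $O((n+m)^d)$ is a $\big(\frac{1-\epsilon}{2\delta},\delta\big)$-approximation algorithm for all large $m$, even on plain instances.*

*Proof.* Suppose that such an algorithm exists. We use it to contradict Gap-ETH.

**Parameters.** Fix the following constants in order.

- $\theta=\epsilon/16$.
- A prime $w\ge\max\{1+1/\theta,\ 5d/c_0\}$.
- A positive integer $h$ with $B(1-w^{-3})^h\le\epsilon_0/8$.
- $\zeta=\min\{\frac14,\ \epsilon_0/(2Bh^2)\}$.
- An integer $t\ge1/\theta$ such that every graph with $t$ vertices and more than $\theta\binom t2$ edges contains a complete bipartite subgraph with $h$ vertices on each side. It exists by the Kővári–Sós–Turán theorem [11].
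- An integer $j$ with $(1-\zeta/2)^j\le\theta/(tw)$.

After these we choose a small $\beta\le\min\{1/w,\zeta/2\}$, then a small $\delta_0<1$, and finally a large $C\ge t$. The requirements on them appear below.

Given a formula with $N$ variables, $N$ large, put
$$m=2^{\lfloor\beta N\rfloor},\quad\delta=\delta(m),\quad K=\Big\lfloor\frac{(1-\epsilon/2)t}{2\delta}\Big\rfloor,\quad\nu=\Big\lfloor\frac{\log_wK}{4j}\Big\rfloor,\quad D=w^{j\nu}.$$
Then $K\le t\sqrt m/(2C)\le\sqrt m$ and $j\nu\le\beta N$. By taking $\delta_0$ small, we make $K$ larger than any required constant. In particular $\nu\ge1$, and
$$tw/\theta\le2^j\le D\le K^{1/4}.\tag{4}$$
Since $K/D$ is large, there is a prime $q$ with
$$(1+\theta)wK/D\le q\le(1+2\theta)wK/D.\tag{5}$$

**Windows.** Form $\lfloor N/\nu\rfloor$ disjoint *parts* of $\nu$ variables each. Fewer than $\nu\le\zeta N/2$ variables are left over. A *window* is a union of $j$ distinct parts, and $M$ denotes the number of windows.

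A set of at least $\zeta N$ variables meets at least a $\zeta/2$ fraction of the parts. By the choice of $j$,
$$\text{every set of at least }\zeta N\text{ variables is disjoint from at most }\tfrac{\theta}{tw}M\text{ windows.}\tag{6}$$

**Random strings.** Draw $s_1,\dots,s_K\in\mathbb F_w^N$ independently and uniformly, with coordinates indexed by the variables. Let $V_i$ be the set of variables at which $s_i$ is zero. We say that $i$ *sees* a clause if all variables of the clause lie in $V_i$. A window $W$ is *balanced* if each of the $D$ vectors of $\mathbb F_w^W$ equals $s_i|_W$ for at most $(1+\theta)K/D$ indices $i$.

**Claim 1.** *With probability at least $\frac45$, all of the following hold.*

- *(P1) For any $h$ distinct indices, at most $\epsilon_0N/4$ clauses are seen by none of them.*
- *(P2) $|V_i|\le2N/w$ for all $i$.*
- *(P3) For all distinct $i,i',i''$ and all $\mu\in\mathbb F_w$, the strings $s_{i''}$ and $s_i+\mu(s_{i'}-s_i)$ differ in at least $N/4$ coordinates.*
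- *(P4) At least $(1-\theta)M$ windows are balanced.*

*Proof.* For fixed $h$ indices, the expected number of unseen clauses is at most $BN(1-w^{-3})^h\le\epsilon_0N/8$. Changing the entries of the strings at one variable changes this number by at most $B$. By the bounded differences inequality [16], the condition in (P1) fails with probability $e^{-\Omega(N)}$. By Hoeffding's inequality, so does each single condition in (P2) and (P3). The implied constants do not depend on $\beta$. There are at most $K^h+K+wK^3$ conditions and $K\le2^{\beta N}$. For small $\beta$, (P1)–(P3) therefore hold with probability $1-o(1)$.

For a fixed window and vector, the number of matching indices is binomial with mean $K/D$. By Chebyshev's inequality and (4), the window is unbalanced with probability at most $D^2/(\theta^2K)\le\theta/10$. By Markov's inequality, (P4) fails with probability at most $\frac1{10}$. $\square$

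The reduction stops with an arbitrary answer if (P2) or (P4) fails. From now on we assume (P1)–(P4). Note that (P3) with $\mu=0$ says that any two of the strings differ in at least $N/4$ coordinates.

**The instance.** The items are the pairs $(i,u)$, where $u$ is a truth assignment to $V_i$ that satisfies every clause seen by $i$.

For each balanced window $W$ and each affine line $L$ of $\mathbb F_w^W$, create a *plane* $P(W,L)$ consisting of $q^2$ new knapsacks, identified with $\mathbb F_q^2$. The *members* of this plane are the indices $i$ with $s_i|_W\in L$. The line $L$ has $w$ points, so by (5) there are at most $q$ members. Give them distinct *intercepts* $\iota(i)\in\mathbb F_q$.

Let $Z(L)\subseteq W$ be the set of variables at which all points of $L$ are zero. Then $Z(L)\subseteq V_i$ for every member $i$. There are at most $2^{j\nu}\le D\le q$ truth assignments to $Z(L)$. Give them distinct *slopes* $\sigma(\cdot)\in\mathbb F_q$.

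In every plane of which $i$ is a member, item $(i,u)$ is adjacent to the $q$ knapsacks
$$\{(x,\ \sigma(u|_{Z(L)})\,x+\iota(i)):x\in\mathbb F_q\}.$$
It has no other neighbors. We set profits, capacities and sizes so that the instance is plain.

The reason for using lines $L$ is the following identity. An affine function that vanishes at two points of a line vanishes on the whole line. Hence
$$\text{if }s_i|_W\text{ and }s_{i'}|_W\text{ are distinct points of }L,\text{ then }Z(L)=V_i\cap V_{i'}\cap W.\tag{7}$$

**Size of the instance.** Each point of $\mathbb F_w^W$ lies on $\frac{D-1}{w-1}$ lines. Thus all items have the same size $\ell_0>0$, and
$$\ell_0\le M\,\frac{D-1}{w-1}\,q\le(1+\theta)(1+2\theta)MK\le(1+4\theta)MK.\tag{8}$$
The number of knapsacks is at most
$$M\,\frac{D(D-1)}{w(w-1)}\,q^2\le2MK^2.$$

We check that this is at most $m$, using $M\le(N/\nu)^j$.

*Case 1. $K\ge m^{1/4}$.* Here $N/\nu\le A$ for a constant $A$ depending only on $w$, $j$ and $\beta$. So $2MK^2\le A^jt^2m/(2C^2)\le m$ for large $C$.

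*Case 2. $K<m^{1/4}$.* Here $2MK^2\le2N^j\sqrt m\le m$ for large $N$.

We add isolated knapsacks to make their number exactly $m$. By (P2), $n\le K2^{2N/w}\le2^{3N/w}$, and also $m\le2^{N/w}$. Constructing the instance and running the supposed algorithm take time $2^{4dN/w}\,\mathrm{poly}(N)=O(2^{c_0N})$.

**Claim 2.** *If the formula is satisfiable, the algorithm returns at least $t$ items.*

*Proof.* Restrict a satisfying assignment to each $V_i$ to obtain $K$ items. In any plane, those of them whose indices are members have one common slope and distinct intercepts. Their neighborhoods are therefore disjoint, and $OPT\ge K$. The number of items returned is at least
$$\frac{2\delta K}{1-\epsilon}\ge\frac{(1-\epsilon/2)t-2\delta}{1-\epsilon}\ge t,$$
because $\epsilon t/2\ge8>2\delta$. $\square$

Call two items $(i,u)$ and $(i',u')$ *far* if $u$ and $u'$ disagree on at least $\zeta N$ variables of $V_i\cap V_{i'}$.

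**Claim 3.** *For a no-instance, any $t$ items with distinct indices contain at least $(1-\theta)\binom t2$ far pairs.*

*Proof.* Otherwise, by the choice of $t$, there are disjoint sets $X$ and $Y$ of $h$ of these items each such that no item of $X$ is far from an item of $Y$. Define a total assignment $u^*$ by copying the value of each variable from some item of $X$ that assigns it, and using an arbitrary value if there is none.

By (P1), all but $\epsilon_0N/2$ clauses are seen both by an index of $X$ and by an index of $Y$. There are at most $h^2\zeta N$ variables on which an item of $X$ disagrees with an item of $Y$. They occur in at most $Bh^2\zeta N\le\epsilon_0N/2$ clauses.

On each clause outside these two exceptional sets, $u^*$ agrees with an item of $Y$ that satisfies the clause. So $u^*$ violates at most $\epsilon_0N$ clauses, a contradiction. $\square$

**Claim 4.** *For a no-instance, no set $U$ of $t$ items is $\delta$-feasible.*

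*Proof.* We distinguish two cases.

*Case 1. Two items of $U$ have the same index $i$.* They share the knapsack $(0,\iota(i))$ in each of the $\ell_0/q$ planes of which $i$ is a member. By (4) and (5),
$$q\le2\theta K/t\le\theta/\delta<1/(2\delta).$$
They thus share more than $2\delta\ell_0$ knapsacks, and this pair violates (3).

*Case 2. All indices in $U$ are distinct.* Fix a far pair $(i,u),(i',u')$ in $U$. Call a window $W$ *good* for this pair if it is balanced and contains

- a variable on which $u$ and $u'$ disagree;
- a variable at which $s_i$ and $s_{i'}$ differ; and
- for each other index $i''$ of $U$ and each $\mu\in\mathbb F_w$, a variable at which $s_{i''}$ and $s_i+\mu(s_{i'}-s_i)$ differ.

These conditions ask $W$ to meet $2+(t-2)w\le tw$ sets. Each set has at least $\zeta N$ variables, since the pair is far and (P3) holds. By (6) and (P4), at least $(1-2\theta)M$ windows are good.

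Let $W$ be good, and let $L$ be the line through the distinct points $s_i|_W$ and $s_{i'}|_W$. By (7), the two items have different slopes in $P(W,L)$, so they share a knapsack there. By the third condition, no other index of $U$ is a member of this plane. Different choices of a far pair and a good window therefore give different shared knapsacks. By Claim 3 and $t\ge1/\theta$,
$$\ell(U)-|\Gamma(U)|\ge(1-\theta)\binom t2(1-2\theta)M\ge(1-4\theta)\frac{t^2M}2.$$
On the other hand, (8) and $\epsilon/2=8\theta$ give
$$\delta\,\ell(U)\le\delta t(1+4\theta)MK\le(1+4\theta)(1-8\theta)\frac{t^2M}2<(1-4\theta)\frac{t^2M}2.$$
Hence $U$ violates (3). $\square$

We declare the formula satisfiable exactly when the algorithm returns at least $t$ items. By Claims 1, 2 and 4, the answer is correct with probability at least $\frac45$. This contradicts Gap-ETH and proves Theorem 3. $\square$

**Corollary 1.** *Assume Gap-ETH.*

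1. *Neither the S-MK-AR with $m$ knapsacks nor unweighted Set Packing on $m$ elements has a polynomial-time $o(\sqrt m)$-approximation algorithm. For the S-MK-AR this remains true with overload $O(1/\sqrt m)$.*
2. *Let $\delta(m)$ be rational and computable in time polynomial in $m$, with $\delta\to0$ and $\delta\sqrt m\to\infty$. With overload $\delta$, the ratio $\frac{1+o(1)}{2\delta}$ is achievable in polynomial time, and $\frac{1-\epsilon}{2\delta}$ is not for any constant $0<\epsilon<1$.*

*Proof.* For part 1, let $d$ be the exponent of the running time on plain instances, and let $\epsilon=\frac12$. Take $\delta(m)=C'/\lfloor\sqrt m\rfloor$, where the integer $C'\ge C$ is large enough that $\delta$ exceeds the overload used by the algorithm. A ratio $o(\sqrt m)$ is at most $\frac1{4\delta}$ for large $m$, which contradicts Theorem 3. Without overload, plain instances are instances of Set Packing.

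For part 2, the lower bound is Theorem 3, with $d$ large enough for both the algorithm and the computation of $\delta$. The upper bound is Theorem 1 with $\epsilon=1/\lceil\log_2(2m)\rceil$. $\square$

### 3.3 Hardness for Constant Overload

For constant $\delta$, NP-hardness follows directly from Feige's theorem on maximum coverage [7], in the following form (see [6]). For every $\eta>0$, given an integer $k$ and a family of subsets of size $m/k$ of an $m$-element set, it is NP-hard to distinguish these two cases:

- (a) some $k$ of the subsets partition the ground set;
- (b) for every $s\le k$, any $s$ subsets cover at most $(1-e^{-s/k}+\eta)m$ elements.

**Theorem 4.** *Fix $0<\delta<\frac1{e-1}$, and let $\tau\in(0,1)$ satisfy $\tau/(1-e^{-\tau})=1+\delta$. Unless P=NP, there is no polynomial-time $(r,\delta)$-approximation algorithm for any constant $1\le r<1/\tau$, even on plain instances. Moreover, $1/\tau>\frac1{2\delta}$.*

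*Proof.* The function $y/(1-e^{-y})$ is increasing. We can therefore choose $\eta>0$ such that $y>(1+\delta)(1-e^{-y}+\eta)$ for all $y\in[1/r,1]$. Form the plain instance whose items are the subsets and whose knapsacks are the elements, and let $s=\lceil k/r\rceil$.

In case (a), the algorithm returns at least $s$ items. In case (b), any $s$ items have total size $(s/k)m$ and violate (1) by the choice of $\eta$. So the algorithm distinguishes the two cases.

Finally, $1+\delta=\frac\tau2+\frac\tau2\coth\frac\tau2>1+\frac\tau2$, which gives $\tau<2\delta$. $\square$

## 4 Conclusion

Under Gap-ETH, the approximability of the S-MK-AR has order $\sqrt m$, and an overload changes this order only when it is larger than order $1/\sqrt m$. For efficiently computable vanishing overloads beyond that point, the threshold is $\frac1{2\delta}$, including the leading constant. It would be interesting to derive Corollary 1 from ETH alone. For constant $\delta$ an additive gap remains between Theorems 1 and 4, and we do not know whether the ratio $1/\tau$ can be approached.

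## References

1. Bansal, N., Korula, N., Nagarajan, V., Srinivasan, A.: Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8 (2012)
2. Berman, P.: A $d/2$ approximation for maximum weight independent set in $d$-claw free graphs. In: SWAT (2000)
3. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-inapproximability: clique, dominating set, and more. In: FOCS (2017)
4. Dinur, I.: Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128 (2016)
5. Dinur, I., Manurangsi, P.: ETH-hardness of approximating 2-CSPs and directed Steiner network. In: ITCS (2018)
6. Ezra, T., Feldman, M., Schlesinger, M.: On the (in)approximability of combinatorial contracts. In: ITCS (2024)
7. Feige, U.: A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45(4) (1998)
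8. Halldórsson, M.M., Kratochvíl, J., Telle, J.A.: Independent sets with domination constraints. *Discrete Applied Mathematics* 99 (2000)
9. Hazan, E., Safra, S., Schwartz, O.: On the complexity of approximating $k$-set packing. *Computational Complexity* 15(1) (2006)
10. Khot, S., Ponnuswami, A.K.: Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. In: ICALP (2006)
11. Kővári, T., Sós, V.T., Turán, P.: On a problem of K. Zarankiewicz. *Colloquium Mathematicum* 3 (1954)
12. Lee, E., Svensson, O., Thiery, T.: Asymptotically optimal hardness for $k$-set packing and $k$-matroid intersection. In: STOC (2025)
13. Lehmann, D., O'Callaghan, L.I., Shoham, Y.: Truth revelation in approximately efficient combinatorial auctions. *Journal of the ACM* 49(5) (2002)
14. Manurangsi, P.: Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In: SODA (2020)
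15. Manurangsi, P., Raghavendra, P.: A birthday repetition theorem and complexity of approximating dense CSPs. In: ICALP (2017)
16. McDiarmid, C.: On the method of bounded differences. In: *Surveys in Combinatorics* (1989)
17. Miyazaki, S., Morimoto, N., Okabe, Y.: Approximability of two variants of multiple knapsack problems. In: CIAC (2015)
18. Papadimitriou, C.H., Yannakakis, M.: Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43(3) (1991)
19. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. In: STOC (2006)
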